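# How Many Entries Can the Restricted Approximate ∞-Isometry Property Leave Unobserved?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The restricted approximate ∞-isometry property (RAIIP) was introduced by Wang as a hypothesis on deterministic sampling patterns in robust matrix completion. This paper determines how many entries such a pattern can omit. Consider an $n\times n$ matrix with uniformly random singular subspaces and rank $\log n\ll r\ll n$, and allow the pattern to depend on the matrix. The largest fraction that can be omitted is asymptotically $\sqrt{\pi/(32r)}$ for $r\ll n^{2/5}$, and $\pi/(2r)$ for $r\gg(n\log n)^{2/3}$. For $n^{2/5}\le r\le n^{2/3}$ it is $n^{1/2}r^{-7/4}$, up to a factor $O(\sqrt{\log n})$. Inside this middle window, explicit patterns outperform uniform sampling by a power of $n$. We also show that uniform sampling at a rate below $1/2$ violates RAIIP for every sufficiently incoherent matrix, and that $1/2$ is sharp.

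**Index Terms**—Matrix completion, deterministic sampling, entrywise norm, tangent space, phase transition.

## 1 Introduction

Low-rank models are useful in sensing because they allow most measurements to be skipped. Candès and Recht [1] proved that an incoherent low-rank matrix can be recovered from a small random set of its entries. For random singular subspaces of dimension $r\gtrsim\log n$, it is now known that $O(nr\log n)$ entries suffice [2].

When the pattern is fixed by the design of a device, an explicit condition must take the place of randomness. Liu *et al.* [3] proposed isomerism and relative well-conditionedness, and Lee *et al.* [4] also studied general deterministic patterns. To treat outliers, Wang [5] added RAIIP. It requires that keeping only the unobserved entries of a tangent vector, and projecting back onto the tangent space, strictly reduces the largest entry. A recovery guarantee is stated in [5] under this hypothesis, but no pattern satisfying it is exhibited. We ask how much compression RAIIP permits. Only the definition is taken from [5].

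Two lines of earlier work suggest very different answers. For one *fixed* tangent vector, a rescaled form of the inequality holds under random sampling at a rate of order $\nu r\log n/n$, where $\nu$ is the incoherence parameter. This is a key step of the golfing scheme [6], [7, Lemma 3.1]. Entrywise analyses of iterative methods deal with the restriction to a fixed vector through fresh samples [8] or leave-one-out arguments [9]. For *all* tangent vectors at once, the deterministic estimates of Hsu *et al.* [10], which follow the approach of Chandrasekaran *et al.* [11], give RAIIP when each row and column misses a fraction below $1/(3\nu r)$. We know of no better sufficient condition and of no matching necessary one.

This paper locates the threshold for generic subspaces. Up to rank $n^{2/5}$ it has order $r^{-1/2}$, which improves the known sufficient condition by a factor $\sqrt r$. Beyond rank about $n^{2/3}$ it falls to order $1/r$. We obtain the exact constant in both ranges and the exact exponent between them. The converse bounds hold for all patterns simultaneously, and the $r^{-1/2}$ bound survives arbitrary reweighting of the observed entries. In particular, singular value projection is not a one-step entrywise contraction near a generic matrix unless almost every entry is observed.

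Sections 2 and 3 fix the notation and the model. Section 4 states the results and reduces the main theorem to three lemmas. Section 5 contains the proofs, and Section 6 records what remains open.

## 2 Notations

We write $[n]=\{1,\dots,n\}$. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_{\mathsf S}$ is the indicator of a set $\mathsf S$. The symbol $\circ$ is the entrywise product, $|A|$ is the entrywise absolute value, and $A_{\mathsf S}$ consists of the rows of $A$ indexed by $\mathsf S$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or operator norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Asymptotic notation refers to $n\to\infty$ and is uniform over indices and patterns. *With high probability* means with probability tending to one. We put
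$$\Lambda=\sqrt{2r/\pi},$$
which is asymptotically the projection constant of $r$-dimensional Euclidean space [12].

## 3 Problem Formulation

**Tangent space at $L_0$:** Let $L_0\in\mathbb R^{n\times n}$ have rank $r\ge1$ and compact SVD $U\Sigma V^*$. Put $P=UU^*$ and $Q=VV^*$. The tangent space and its orthogonal projector are
$$\mathcal T=\{UB^*+AV^*:A,B\in\mathbb R^{n\times r}\},\qquad \mathcal P_{\mathcal T}[Z]=PZ+ZQ-PZQ .$$
We call $L_0$ $\nu$-incoherent if all diagonal entries of $P$ and $Q$ are at most $\nu r/n$.

**RAIIP:** A pattern is a set $\mathsf O\subseteq[n]^2$ of observed positions. Its complement is $\mathsf M$, with indicator matrix $M$. The pattern satisfies RAIIP [5] if
$$\kappa:=\sup_{0\ne D\in\mathcal T}\frac{\|\mathcal P_{\mathcal T}[M\circ D]\|_\infty}{\|D\|_\infty}<1 .$$
The quantity to be determined is
$$q^\star(L_0)=\max\{|\mathsf M|/n^2:\ \mathsf O\text{ satisfies RAIIP for }L_0\}.$$

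**Reweighting:** For a real matrix $W$ supported on $\mathsf O$, let
$$\kappa(W)=\sup_{0\ne D\in\mathcal T}\frac{\|D-\mathcal P_{\mathcal T}[W\circ D]\|_\infty}{\|D\|_\infty}.$$
Then $\kappa=\kappa(\mathbf 1_{\mathsf O})$, while the golfing scheme at sampling rate $p$ uses $W=p^{-1}\mathbf 1_{\mathsf O}$. The operator in the numerator is the derivative at $L_0$ of singular value projection, which sends $L$ to the best rank-$r$ approximation of $L+W\circ(L_0-L)$.

**Statistics of a pattern:** Let $\mathsf S_l$ be the set of missing positions in row $l$, let $s_l=|\mathsf S_l|$, and let $t_k$ count the missing positions in column $k$. Define
$$\alpha=\max_l\frac{s_l}{n},\qquad \beta=\max_k\frac{t_k}{n},\qquad q=\frac{|\mathsf M|}{n^2},$$
$$\Psi=\frac r{n^2}\Big(\sum_l\min\{s_l,\sqrt{rs_l}\}+\sum_k\min\{t_k,\sqrt{rt_k}\}\Big).$$
A pattern is *nearly full* if $\alpha,\beta\le200/\sqrt r$. It is *balanced* if all $s_l$ and $t_k$ equal $(1+o(1))qn$. It is *fixed* if it is chosen independently of $L_0$.

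**Generation mechanism of $L_0$:** Except in Theorem 4.1 and Proposition 5.1, the ranges of $P$ and $Q$ are independent and uniformly distributed, and
$$r/\log n\to\infty,\qquad r/n\to0 .$$
The nonzero singular values are arbitrary, since they do not affect $\mathcal T$.

## 4 Sampling Limits of RAIIP

### 4.1 A Barrier for Every Matrix

We begin with what holds without a random model. Write $\mathsf O_i=[n]\setminus\mathsf S_i$.

**Theorem 4.1.**

*(a) For any $L_0\neq0$, if $\kappa(t\mathbf 1_{\mathsf O})<1$ for some $t>0$, then some row $i$ has $\|V_{\mathsf O_i}\|^2>\frac12-P_{ii}$.*

*(b) Fix $\epsilon\in(0,\frac12)$, and observe each entry independently with probability $p$. If $L_0$ is $\nu$-incoherent with $\nu r\log n=o(n)$, and $p\le\frac12-\epsilon$, then with high probability $\kappa(t\mathbf 1_{\mathsf O})\ge1$ for all $t>0$. If $L_0=\mathbf 1\mathbf 1^*$ and $p\ge\frac12+\epsilon$, then RAIIP holds with high probability.*

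*(c) If $r$ divides $n$ and $n\ge2r$, some $2$-incoherent matrix of rank $r$ has an RAIIP pattern with only $r(2n-r)=\dim\mathcal T$ observed entries.*

Part (c) shows that incoherence alone does not determine the sampling cost of RAIIP. This is why we turn to generic subspaces.

### 4.2 Main Theorem

Let
$$\varphi(n,r)=\begin{cases}r^{-1/2},& r\le n^{2/5},\\ n^{1/2}r^{-7/4},& n^{2/5}\le r\le n^{2/3},\\ r^{-1},& r\ge n^{2/3}.\end{cases}$$

**Theorem 4.2.** *Under the model of Section 3, the following hold with high probability.*

*(a) $c\,\varphi(n,r)\le q^\star(L_0)\le C\sqrt{\log n}\;\varphi(n,r)$.*

*(b) If $r=o(n^{2/5})$, then $q^\star(L_0)=(1+o(1))\sqrt{\pi/(32r)}$.*

*(c) If $r\ge C(n\log n)^{2/3}$, then $q^\star(L_0)=(1+o(1))\,\pi/(2r)$.*

*(d) Every pattern that supports a real matrix $W$ with $\kappa(W)<1$ has $q\le(1+o(1))\sqrt{\pi/(32r)}$.*

*The lower bounds on $q^\star$ are attained by explicit fixed patterns.*

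Balanced patterns obey a different law. They include uniformly random patterns with $qn\gg\log n$.

**Corollary 4.1.** *Fix $\epsilon\in(0,1)$. For a fixed balanced pattern, with high probability:*

| Rank | RAIIP holds if | RAIIP fails if |
|---|---|---|
| $r=o(n^{2/5})$ | $q\le(1-\epsilon)\sqrt{\pi/(32r)}$ | $q\ge(1+\epsilon)\sqrt{\pi/(32r)}$ |
| $n^{2/5}\le r\le n^{1/2}$ | $q\le cn/r^3$ | $q\ge Cn\log n/r^3$ |
| $r\ge n^{1/2}\log n$ | $q\le(1-\epsilon)\pi/(2r)$ | $q\ge(1+\epsilon)\pi/(2r)$ |

Thus, for $r=n^\rho$, designing the pattern gains a power of $n$ over uniform sampling exactly when $2/5<\rho<2/3$. At $\rho=1/2$ the gain is $n^{1/8+o(1)}$.

### 4.3 Proof Architecture of the Main Theorem

The following three lemmas are proved in Section 5.3. The first two hold for all patterns simultaneously, including those that depend on $L_0$.

**Lemma 4.1.** *With high probability, every pattern that supports a real matrix $W$ with $\kappa(W)<1$ is nearly full and satisfies $4\Lambda q\le1+o(1)$.*

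**Lemma 4.2.** *There is an absolute constant $c_0>0$ such that, with high probability, every nearly full pattern satisfies*
$$\Psi\le C(1+\kappa)\sqrt{\log n},\tag{4.1}$$
$$\kappa\ge(1-o(1))\Lambda^2q\qquad\text{if }\max_ls_l\le c_0r/\log n.\tag{4.2}$$

**Lemma 4.3.** *A fixed nearly full pattern satisfies, with high probability,*
$$\Lambda(\alpha+\beta+2q)-o(1)\le\kappa\le\Lambda(\alpha+\beta+2q)+C\Psi+o(1),\tag{4.3}$$
$$\kappa\le\Lambda(\alpha+\beta)+(1+o(1))\Lambda^2q+o(1).\tag{4.4}$$

A nearly full pattern has $\Psi\le Cr^{5/4}/\sqrt n$. So for $r=o(n^{2/5})$, (4.3) gives the asymptotic formula
$$\kappa=\sqrt{2r/\pi}\,(\alpha+\beta+2q)+o(1).\tag{4.5}$$

*Proof of Theorem 4.2.* Lemma 4.1 gives (d) and the upper bound in (b). It also shows that every RAIIP pattern is nearly full. Such a pattern has
$$\Psi\ge rq\min\Big\{1,\sqrt{r^{3/2}/(200n)}\Big\}.$$
Hence (4.1) yields $q\le C\sqrt{\log n}\max\{r^{-1},n^{1/2}r^{-7/4}\}$. Together with (d), this is the upper bound in (a). In case (c) we have $200n/\sqrt r\le c_0r/\log n$, so (4.2) gives $q\le(1+o(1))\Lambda^{-2}$.

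For the lower bounds, take $s\le m\le n$ and omit the cyclic band
$$\mathsf M=\{(l,k)\in[m]^2:\ (k-l)\bmod m\in\{0,\dots,s-1\}\}.$$
It has $\alpha=\beta=s/n$, $q=ms/n^2$ and $\Psi\le2r^{3/2}m\sqrt s/n^2$. There are three choices of parameters.

- For (b), take $m=n$ and $s=\lfloor(1-\epsilon)n/(4\Lambda)\rfloor$. By (4.5), $\kappa\le1-\epsilon+o(1)$.
- For (c), and for (a) when $r\ge n^{2/3}$, take $m=n$ and $s=\lfloor(1-\epsilon)n/\Lambda^2\rfloor$. By (4.4), $\kappa\le1-\epsilon+o(1)$.
- For (a) when $r\le n^{2/3}$, take $s=\lfloor\epsilon n/\sqrt r\rfloor$ and $m=\min\{n,\lfloor n^{3/2}r^{-5/4}\rfloor\}\ge s$. Then $\Psi\le2\sqrt\epsilon$ and $q=(1+o(1))\epsilon\varphi(n,r)$. By (4.3), $\kappa<1$ when $\epsilon$ is a small absolute constant.

Letting $\epsilon\to0$ slowly in the first two choices completes the proof. ∎

*Proof of Corollary 4.1.* By Lemma 4.1, only nearly full patterns need to be considered. The first row of the table follows from (4.5).

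In the second row, $q\le cn/r^3$ implies $\Lambda q\le c$ and $\Psi\le3\sqrt c$, so (4.3) gives RAIIP for small $c$. If $q\ge Cn\log n/r^3$, then $qn\ge2r$ and $\Psi\ge r^{3/2}\sqrt{q/n}\ge\sqrt{C\log n}$. For large $C$, (4.1) excludes RAIIP.

In the third row, sufficiency follows from (4.4), and necessity follows from (4.2) if $\max_ls_l\le c_0r/\log n$. Otherwise balance gives $\Psi\ge cr^2/(n\log n)\ge c\log n$, and (4.1) excludes RAIIP. ∎

## 5 Mathematical Proofs

### 5.1 Preparatory Results

We use Gaussian concentration, Bernstein's inequality, and the following standard facts [13].

**(F1)** If $R$ is a uniformly random rank-$k$ projector on $\mathbb R^d$, $x$ is a fixed unit vector and $0<t\le1$, then $\big|\frac dk\|Rx\|^2-1\big|\le t$ with probability at least $1-2e^{-ct^2k}$.

**(F2)** Let $G$ be a standard Gaussian $a\times b$ matrix with $a\le b$. Then $\mathbb E\|G\|\le\sqrt a+\sqrt b$. With probability at least $1-2e^{-t^2/2}$, its $a$ singular values lie within $\sqrt a+t$ of $\sqrt b$.

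Wherever the denominators are nonzero, define
$$\mu_i=\frac{P_{ii}}r,\quad K(i,l)=\frac{P_{il}^2}{P_{ii}},\qquad \mu'_j=\frac{Q_{jj}}r,\quad K'(j,k)=\frac{Q_{jk}^2}{Q_{jj}}.$$
The kernels $K,K'$ are stochastic and reversible with respect to the probability vectors $\mu,\mu'$. We write $K(i,\mathsf S)=\sum_{l\in\mathsf S}K(i,l)$. To a matrix $W$ we associate the averages
$$\tau_{lj}=\sum_kK'(j,k)W_{lk},\qquad \tau'_{ik}=\sum_lK(i,l)W_{lk}.$$

**Proposition 5.1.** *Let $L_0$ and $W$ be arbitrary, let $Q_{jj}>0$, and put $v=Qe_j/Q_{jj}$. For every $a\in\mathbb R^n$, the matrix $av^*$ lies in $\mathcal T$ and*
$$\mathcal P_{\mathcal T}[W\circ av^*]_{ij}=a_i\tau_{ij}+\sum_lP_{il}a_l(W_{lj}-\tau_{lj}).\tag{5.1}$$
*If $\kappa(W)<1$, then*
$$D\in\mathcal T,\quad D_{ij}=\|D\|_\infty=1\quad\Longrightarrow\quad\mathcal P_{\mathcal T}[W\circ D]_{ij}>0.\tag{5.2}$$
*If moreover $\|v\|_\infty=1$, then for every $i$,*
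$$\sum_{l\ne i}|P_{il}|\,|W_{lj}-\tau_{lj}|<\tau_{ij}+P_{ii}(W_{ij}-\tau_{ij}).\tag{5.3}$$
*The transposed statements also hold.*

*Proof.* For $Z=W\circ av^*$ we have $Z_{lj}=a_lW_{lj}$ and $(ZQ)_{lj}=a_l\tau_{lj}$, which gives (5.1). Next, $1-\mathcal P_{\mathcal T}[W\circ D]_{ij}\le\kappa(W)<1$ gives (5.2). For (5.3), apply (5.2) to $av^*$, with $a_i=1$ and the other $a_l=\pm1$ chosen to minimize (5.1). ∎

Testing at a largest entry is the usual device for dissipative operators [14]. Both (5.2) and (5.3) are preserved when $W$ is multiplied by a positive number.

**Proposition 5.2.** *With probability $1-O(n^{-9})$, for all $i$ and all $\mathsf S\subseteq[n]$:*

1. *$P_{ii}=(1+o(1))r/n$, and $|P_{il}|\le\delta P_{ii}$ for $l\ne i$, where $\delta=o(1)$;*
2. *$\sum_{l\ne i}|P_{il}|=(1+o(1))\Lambda$;*
3. *$\sum_l|K(i,l)-\mu_l|\le0.97$;*
4. *$K(i,\mathsf S)\le2\sqrt{|\mathsf S|/n}+o(1)$.*

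*The same holds for $Q$.*

*Proof.* The estimate for $P_{ii}$ is (F1). The vector $(P_{il})_{l\ne i}$ has squared length $P_{ii}(1-P_{ii})$ and a uniformly random direction. It can therefore be written as
$$P_{il}=\omega\xi_l\quad(l\ne i),\tag{5.4}$$
where the $\xi_l$ are independent standard Gaussians and $\omega=(1+o(1))\sqrt r/n$ with probability $1-O(n^{-10})$. In particular, $K(i,l)=(1+o(1))\xi_l^2/n$ for $l\ne i$, and $K(i,i)=o(1)$.

With the same probability, $\max_l|\xi_l|\le C\sqrt{\log n}$, and the empirical means of $|\xi_l|$, $|\xi_l^2-1|$ and $\xi_l^4$ are within $o(1)$ of their expectations. The latter follows from Markov's inequality with a high fixed moment. The three expectations are
$$\sqrt{2/\pi},\qquad\sqrt{8/(\pi e)}<0.968,\qquad3.$$
This gives items 1–3, and item 4 follows by Cauchy–Schwarz. A union bound over $i$ finishes the proof. ∎

**Proposition 5.3.** *Fix a nearly full pattern, indices $i,j$, and a set $\mathsf A\subseteq\mathsf M$ that avoids row $i$ and column $j$. Put $g=Pe_i$ and $f=Qe_j$. With probability $1-O(n^{-9})$, the following estimates and their transposes hold:*
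$$\sum_{l\ne i}M_{lj}|g_l|=\Lambda t_j/n+o(1),\tag{5.5}$$
$$\sum_{(l,k)\in\mathsf A}|g_lf_k|=(1+o(1))\Lambda^2|\mathsf A|/n^2+o(1),\tag{5.6}$$
$$\sum_{(l,k)\in\mathsf A}|g_l|f_k^2/f_j=\Lambda|\mathsf A|/n^2+o(1).\tag{5.7}$$

*Proof.* Represent $g,f$ as in (5.4), with independent Gaussian vectors $\xi,\zeta$. Put $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$. For fixed weights $0\le w_l\le w_*$ and $a\in\{1,2\}$, Bernstein's inequality gives, with probability $1-O(n^{-10})$,
$$\Big|\sum_lw_l(|\xi_l|^a-\gamma_a)\Big|\le C\sqrt{w_*\log n\sum_lw_l}+Cw_*\log n\le\frac{\sum_lw_l}{\log n}+Cw_*\log^2n.\tag{5.8}$$
Taking $w_l=M_{lj}$ proves (5.5).

Now put $w_l=\sum_{k:(l,k)\in\mathsf A}|\zeta_k|^a$. The pattern is nearly full, so (5.8) applied to $\zeta$ gives
$$\max_lw_l\le Cn/\sqrt r,\qquad\sum_lw_l=(1+o(1))\gamma_a|\mathsf A|+O(n\log^2n/\sqrt r).$$
Conditioning on $\zeta$ and applying (5.8) to $\xi$, we obtain
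$$\sum_{(l,k)\in\mathsf A}|\xi_l||\zeta_k|^a=(1+o(1))\gamma_1\gamma_a|\mathsf A|+O(n\log^2n/\sqrt r).$$
The sum in (5.6) is $(1+o(1))r/n^2$ times this quantity with $a=1$. The sum in (5.7) is $(1+o(1))\sqrt r/n^2$ times it with $a=2$, and $\Lambda|\mathsf A|/n^2=O(1)$. ∎

**Proposition 5.4.** *If $G$ is a standard Gaussian $a\times b$ matrix with $100\le a\le b$, then $\sigma_{\lfloor a/100\rfloor}(G)\ge\sqrt b/2$ with probability at least $1-2e^{-cab}$.*

*Proof.* Let $\ell=\lfloor a/100\rfloor$. The function $(\sum_{p\le\ell}\sigma_p^2)^{1/2}$ is $1$-Lipschitz in Frobenius norm, and its mean is at most $0.2\sqrt{ab}$ by (F2). With the stated probability it is at most $0.4\sqrt{ab}$, while $\|G\|_F^2\ge ab/2$. Then $a\sigma_\ell^2\ge\sum_{p>\ell}\sigma_p^2\ge0.34\,ab$. ∎

### 5.2 Proof of Theorem 4.1

**(a)** Choose $j$ maximizing $Q_{jj}$. Then $|Q_{jk}|\le Q_{jj}$ for all $k$, so (5.3) holds with $W=\mathbf 1_{\mathsf O}$. We have
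$$\tau_{ij}=\frac{\|\mathbf 1_{\mathsf O_i}\circ Qe_j\|^2}{\|Qe_j\|^2}\le\|V_{\mathsf O_i}\|^2 .$$
Suppose that $\tau_{ij}\le\frac12-P_{ii}$ for every $i$, and put $d_l=|W_{lj}-\tau_{lj}|$. Adding $P_{ii}d_i$ to both sides of (5.3) gives
$$(|P|d)_i<\tau_{ij}+P_{ii}(W_{ij}-\tau_{ij}+d_i).$$
If $W_{ij}=0$, the right side equals $\tau_{ij}=d_i$. If $W_{ij}=1$, it is at most $\tau_{ij}+2P_{ii}\le1-\tau_{ij}=d_i$. Thus $|P|d<d$ in every coordinate.

Take $x\ne0$ with $Px=x$. Then $|x|\le|P||x|$, and so
$$\langle|x|,d\rangle\le\langle|x|,|P|d\rangle<\langle|x|,d\rangle,$$
a contradiction.

**(b)** The matrix $V_{\mathsf O_i}^*V_{\mathsf O_i}$ has mean $pI$. It is a sum of independent positive semidefinite matrices of norm at most $\nu r/n$. By the matrix Chernoff bound [15], its norm exceeds $\frac12-\frac\epsilon2$ with probability at most $r\exp(-c\epsilon^2n/(\nu r))$. A union bound over $i$ and part (a) give the first claim.

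For $L_0=\mathbf 1\mathbf 1^*$, write $D\in\mathcal T$ as $a\mathbf 1^*+\mathbf 1b^*$ with $\max_kb_k=-\min_kb_k$. Then $\|D\|_\infty=\|a\|_\infty+\|b\|_\infty$. With high probability all $s_l/n$ and $t_k/n$ equal $1-p+o(1)$. By (5.1) with $W=M$,
$$|\mathcal P_{\mathcal T}[M\circ a\mathbf 1^*]_{ij}|\le\Big(\frac{s_i}n+\frac1n\sum_l\Big|M_{lj}-\frac{s_l}n\Big|\Big)\|a\|_\infty=\big((1-p)(1+2p)+o(1)\big)\|a\|_\infty .$$
The same bound holds for $\mathbf 1b^*$. Finally, $(1-p)(1+2p)\le1-\epsilon$ when $p\ge\frac12+\epsilon$.

**(c)** Let $m=n/r$, $u=(\frac12,1,\dots,1)^*\in\mathbb R^m$ and $L_0=I_r\otimes uu^*$. This matrix is $2$-incoherent. In each of the $r^2$ blocks, observe the first row and column. This uses $r^2(2m-1)=r(2n-r)$ entries.

The projector $\mathcal P_{\mathcal T}$ acts blockwise, so consider one block of $D\in\mathcal T$ with $\|D\|_\infty\le1$. Its missing part has the form $D_{lk}=x_l+y_k-z$, where $x_l,y_k,z\in[-1,1]$ are the row, column and overall means of that part. Put $\theta=(m-1)/\|u\|^2<1$. For $l,k\ge2$, the entries of $\mathcal P_{\mathcal T}[M\circ D]$ at $(l,k)$, $(l,1)$, $(1,k)$ and $(1,1)$ are
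$$\theta D_{lk}+\theta(1-\theta)z,\qquad\tfrac12(\theta x_l-\theta^2z),\qquad\tfrac12(\theta y_k-\theta^2z),\qquad-\tfrac14\theta^2z .$$
Each has modulus at most $\theta(2-\theta)<1$. ∎

### 5.3 Proofs of Lemmas 4.1–4.3

#### 5.3.1 Proof of Lemma 4.1

We work on the event of Proposition 5.2, so the argument is deterministic. Let $\kappa(W)<1$. Then (5.3) and its transpose hold at every $(i,j)$. Write $\|\cdot\|_\mu$, $\|\cdot\|_{\mu'}$ and $\|\cdot\|_{\mu\otimes\mu'}$ for the $\ell_1$ norms with the indicated weights. By items 1 and 2 there is $\lambda=(1-o(1))\Lambda$ such that
$$\sum_{i\ne l}\mu_i|P_{il}|\ge\lambda\mu_l\quad\text{for all }l,\tag{5.9}$$
and likewise for $Q$.

*Step 1: normalization.* Stationarity gives $\sum_j\mu'_j\tau_{ij}=\sum_j\mu'_jW_{ij}$. Hence the $\mu\otimes\mu'$-average of the right side of (5.3) is $\sum_{l,k}\mu_l\mu'_kW_{lk}$, and this number must be positive. We rescale $W$ so that it equals $1$. Only (5.2) and (5.3) are used below, and both survive the rescaling.

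*Step 2: $W$ is nearly constant.* Let $B$ be the largest weighted $\ell_1$ norm of a row or column of $W$. Let $w^j$ and $\tau^j=\sum_kK'(j,k)w^k$ be the columns of $W$ and $\tau$. Averaging (5.3) over $i$ with weights $\mu_i$, and using (5.9), gives
$$(\lambda-1)\|w^j-\tau^j\|_\mu\le\|\tau^j\|_\mu\le B .$$

We now use a contraction argument of Dobrushin's type [16]. Put $h=\sum_k\mu'_kw^k$. By item 3,
$$\|\tau^j-h\|_\mu=\Big\|\sum_k\big(K'(j,k)-\mu'_k\big)(w^k-h)\Big\|_\mu\le0.97\max_k\|w^k-h\|_\mu .$$
Consequently $\max_j\|w^j-h\|_\mu\le\eta B$, where $\eta=34/(\lambda-1)$.

By symmetry, every row of $W$ is within $\eta B$ of the $\mu$-average row in the norm $\|\cdot\|_{\mu'}$. Taking $\mu'$-means shows that $|h_l-1|\le\eta B$ for all $l$. So every column, and likewise every row, is within $2\eta B$ of $\mathbf 1$. This gives $B\le1+2\eta B$, and hence $B\le2$ for large $n$. Therefore
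$$\text{every row and column of }W\text{ is within }4\eta\text{ of }\mathbf 1\text{ in weighted }\ell_1\text{ norm}.\tag{5.10}$$
Since $W$ vanishes on $\mathsf M$, we get $\alpha,\beta\le(136+o(1))/\Lambda\le200/\sqrt r$.

*Step 3: the constant.* Fix $i,j$, and put $u=Pe_i/P_{ii}$ and $v=Qe_j/Q_{jj}$. Consider
$$D=av^*+ub^*,\qquad a_i=b_j=\tfrac12,\qquad |a_l|=|b_k|=1-\delta\quad(l\ne i,\ k\ne j).$$
Then $D_{ij}=1$. The other entries of row $i$ and column $j$ have modulus at most $1$, and all remaining entries have modulus at most $2\delta$. So (5.2) applies.

Expand by (5.1) and its transpose, choose the signs of $a_l,b_k$ to minimize the result, and average over $(i,j)$ with weights $\mu_i\mu'_j$. By Step 1, the terms containing $a_i$ and $b_j$ each average to $\frac12$. With (5.9), this gives
$$(1-\delta)\lambda\big(\|W-\tau\|_{\mu\otimes\mu'}+\|W-\tau'\|_{\mu\otimes\mu'}\big)<1.\tag{5.11}$$

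The matrix $\tau-W$ has weighted mean zero, and $W$ vanishes on $\mathsf M$. Hence
$$\tfrac12\|W-\tau\|_{\mu\otimes\mu'}\ge\sum_{(l,j)\in\mathsf M}\mu_l\mu'_j\tau_{lj}=\sum_{(l,j)\in\mathsf M}\mu_l\mu'_j+\sum_{l,k}\mu_l\mu'_k(W_{lk}-1)K'(k,\mathsf S_l),$$
where the equality uses reversibility. The first sum on the right is $(1+o(1))q$. By item 4 and Step 2, $K'(k,\mathsf S_l)=o(1)$ uniformly. So the second sum is $o(1/\Lambda)$ by (5.10). The same estimate holds for $\tau'$, and (5.11) becomes $4\Lambda q\le1+o(1)$. ∎

#### 5.3.2 Proof of Lemma 4.2

Since $\mathcal P_{\mathcal T}$ is self-adjoint,
$$\mathcal P_{\mathcal T}[M\circ D]_{ij}=\big\langle e_ie_j^*-(e_i-Pe_i)(e_j-Qe_j)^*,\ M\circ D\big\rangle.\tag{5.12}$$
Realize $Q$ as the projector onto the range of a standard Gaussian matrix $Y\in\mathbb R^{n\times r}$ with rows $y_j^*$. Define the seminorm
$$N(z)=\max\{\langle z,Ya\rangle:\|Ya\|_\infty\le1\}=\min\{\|z'\|_1:Y^*z'=Y^*z\},$$
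where the equality is linear programming duality. Put
$$z_{\mathsf S,j}=\mathbf 1_{\mathsf S}\circ(e_j-Qe_j),\qquad F(\mathsf S)=\sum_jN(z_{\mathsf S,j}).$$

Any matrix whose rows lie in the range of $Q$ belongs to $\mathcal T$. Set its $i$th row to zero and optimize each other row separately in (5.12). This gives $\kappa\ge\sum_{l\ne i}|P_{il}|N(z_{\mathsf S_l,j})$. Averaging over $i,j$ and using Proposition 5.2,
$$\kappa\ge(1-o(1))\frac{\Lambda}{n^2}\sum_lF(\mathsf S_l).\tag{5.13}$$
We now bound $F(\mathsf S)$ simultaneously for all relevant sets. Write $s=|\mathsf S|$.

*Step 1: small sets.* We use the uniform recovery theorem for Gaussian measurements [17, Ch. 9]. With probability $1-2e^{-cr}$, every vector $z$ with at most $c_0r/\log n$ nonzero entries minimizes $\|z'\|_1$ subject to $Y^*z'=Y^*z$. For such vectors, $N(z)=\|z\|_1$. Therefore
$$F(\mathsf S)\ge\sum_{k\in\mathsf S}\sum_{j\ne k}|Q_{kj}|\ge(1-o(1))\Lambda s\qquad\text{if }s\le c_0r/\log n.\tag{5.14}$$
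With (5.13), this proves (4.2).

*Step 2: larger sets.* Suppose $n^{1/3}\le r\le n^{3/4}$. We claim that for a small absolute constant $c_1$, with high probability,
$$F(\mathsf S)\ge c\sqrt{\frac r{\log n}}\,\min\{s,\sqrt{rs}\}\tag{5.15}$$
for all sets with $c_0r/\log n<s\le\min\{200n/\sqrt r,\ c_1r^2/\log n\}$.

Split the columns as $Y=[Y_1,Y_2]$, with $\lfloor r/2\rfloor$ columns in $Y_1$. Split $y_j=(y_{1j},y_{2j})$ accordingly, and put $E=Y_{1,\mathsf S}^*Y_{2,\mathsf S}$.

By Proposition 5.4, $Y_{1,\mathsf S}$ has $\ell_1\ge c\min\{r,s\}$ singular values of size at least $c\sqrt{\max\{r,s\}}$. Conditionally on $Y_1$, the coordinates of $Y_{2,\mathsf S}$ along the corresponding left singular vectors form a standard Gaussian $\ell_1\times\lceil r/2\rceil$ matrix. A second application of Proposition 5.4 gives
$$\sigma_\ell(E)\ge c\sqrt{r\max\{r,s\}},\qquad\ell=\lfloor\ell_1/100\rfloor.\tag{5.16}$$
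The failure probability is at most $4e^{-cr\min\{r,s\}}$, which is at most $4n^{-2s}$ if $c_1$ is small. Thus, with high probability, (5.16) holds for all the sets under consideration. With high probability, all rows of $Y_1$ also have norm at most $\sqrt r$.

Fix $\mathsf S$, and condition on values of $Y_1$ and $Y_{2,\mathsf S}$ with these two properties. The vectors $y_{2j}$, $j\notin\mathsf S$, remain independent standard Gaussians. The norm
$$N_1(x)=\max\{\langle x,a\rangle:\|Y_1a\|_\infty\le1\}$$
is now deterministic.

Write the SVD $E=\sum_p\sigma_pa_pb_p^*$, and take $a=\sum_{p\le\ell}\langle b_p,y_{2j}\rangle a_p$. Each coordinate of $Y_1a$ is Gaussian with variance at most $r$. So, with probability at least $1/2$,
$$\langle Ey_{2j},a\rangle\ge\sigma_\ell\,\ell/2\qquad\text{and}\qquad\|Y_1a\|_\infty\le2\sqrt{r\log n}.$$
On this event,
$$N_1(Ey_{2j})\ge\Theta:=c\sqrt{r/\log n}\,\min\{s,\sqrt{rs}\}.$$

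Let $\tilde z_j=n^{-1}\mathbf 1_{\mathsf S}\circ Yy_j$. Restricting the test vectors to the range of $Y_1$ gives
$$nN(\tilde z_j)\ge N_1(x_j+Ey_{2j}),\qquad x_j=Y_{1,\mathsf S}^*Y_{1,\mathsf S}\,y_{1j}.$$
The vector $x_j$ is deterministic under the conditioning. At least one of the two numbers $N_1(x_j\pm Ey_{2j})$ is at least $N_1(Ey_{2j})$. By the symmetry of $y_{2j}$, the event $N_1(x_j+Ey_{2j})\ge\Theta$ therefore has probability at least $1/4$.

These events are independent over $j\notin\mathsf S$. Except with probability $e^{-cn}$, at least $n/5$ of them occur. There are only $e^{o(n)}$ sets of size at most $200n/\sqrt r$, so with high probability this conclusion holds for all the sets under consideration.

It remains to replace $\tilde z_j$ by $-z_{\mathsf S,j}=\mathbf 1_{\mathsf S}\circ Y(Y^*Y)^{-1}y_j$. By (F2) and a union bound, with high probability
$$\|Y_{\mathsf S}\|\le C\sqrt{r+s\log n},\qquad\|(Y^*Y)^{-1}-I/n\|\le C\sqrt r/n^{3/2},\qquad\|y_j\|\le2\sqrt r$$
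for all $\mathsf S$ and $j$. For $j\notin\mathsf S$, it follows that
$$nN(\tilde z_j+z_{\mathsf S,j})\le n\|\tilde z_j+z_{\mathsf S,j}\|_1\le Cr\sqrt s\,\sqrt{\frac{r+s\log n}n}\le r\sqrt s\;n^{-1/13}.$$
This is $o(\Theta)$, because $\Theta\ge cr\sqrt s/\log n$. Summing over the $n/5$ good indices proves (5.15).

*Step 3: conclusion.* If $r<n^{1/3}$, then $\Psi\le2$ and (4.1) is trivial. If $r>n^{3/4}$, then (5.14) applies to every row of a nearly full pattern, and (5.13) bounds the row part of $\Psi$ by $C\kappa$.

In the remaining range, (5.13)–(5.15) show that the rows with $s_l\le c_1r^2/\log n$ contribute at most $C\kappa\sqrt{\log n}$ to $\Psi$. Every other row has $\sqrt{rs_l}\le Cs_l\sqrt{\log n/r}$. Together those rows contribute at most $Cq\sqrt{r\log n}\le C\sqrt{\log n}$. The columns are treated in the same way, which proves (4.1). ∎

#### 5.3.3 Proof of Lemma 4.3

For indices $i,j$, put $g=Pe_i$ and $f=Qe_j$. Let $\mathsf A$ be $\mathsf M$ with row $i$ and column $j$ removed.

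*Step 1: the lower bound.* Choose $i,j$ with $s_i=\alpha n$ and $t_j=\beta n$. Take $D=af^*/f_j+gb^*/g_i$, where $a_i=b_j=0$ and all other coordinates of $a,b$ are $\pm1$. By Proposition 5.2, $\|D\|_\infty=1$. Apply (5.1) and its transpose with $W=M$, and choose the signs to maximize the result:
$$\kappa\ge\sum_{l\ne i}|g_l|\,|M_{lj}-\tau_{lj}|+\sum_{k\ne j}|f_k|\,|M_{ik}-\tau'_{ik}|.$$
Here $\tau_{lj}=K'(j,\mathsf S_l)=o(1)$, so $|M_{lj}-\tau_{lj}|\ge(1-o(1))M_{lj}+\tau_{lj}$. By (5.5) and (5.7), the first sum is at least $\Lambda(\beta+q)-o(1)$. Similarly, the second is at least $\Lambda(\alpha+q)-o(1)$.

*Step 2: the bound (4.4).* Now fix arbitrary $i,j$. The estimates below hold for all $D\in\mathcal T$ with $\|D\|_\infty\le1$, outside an event of probability $O(n^{-9})$. A union bound therefore covers all $i,j$.

Let $G=\mathbf 1_{\mathsf A}\circ gf^*$. Separating row $i$ and column $j$ in (5.12), and using (5.5), gives
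$$\begin{aligned}|\mathcal P_{\mathcal T}[M\circ D]_{ij}|&\le g_i+f_j+\sum_{l\ne i}M_{lj}|g_l|+\sum_{k\ne j}M_{ik}|f_k|+|\langle G,D\rangle|\\&\le\Lambda(\alpha+\beta)+|\langle G,D\rangle|+o(1).\end{aligned}\tag{5.17}$$
Since $|\langle G,D\rangle|\le\|G\|_1$, estimate (5.6) proves (4.4).

*Step 3: splitting $G$.* For the upper bound in (4.3), it suffices to show that
$$|\langle G,D\rangle|\le2\Lambda q+C\Psi+o(1).\tag{5.18}$$
Call a row or column *heavy* if it misses more than $r$ entries. Let $H$ be the restriction of $G$ to positions whose row and column are both heavy. The other missing positions number at most $n^2\Psi/r$, so (5.6) gives
$$\|G-H\|_1\le\Psi+o(1).$$
We may assume $H\ne0$, which forces $r^{3/2}\le200n$.

Define
$$R=(I-e_ig^*/g_i)\,H\,(I-fe_j^*/f_j),$$
so that $g^*R=0$ and $Rf=0$. Expanding the product, and using (5.7) and $|g_l|\le\delta g_i$ for $l\neq i$, gives
$$\|H-R\|_1\le\sum_{(l,k)\in\mathsf A}\Big(\frac{|g_l|f_k^2}{f_j}+\frac{g_l^2|f_k|}{g_i}+\frac{g_l^2f_k^2}{g_if_j}\Big)\le2\Lambda q+o(1).$$

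*Step 4: the remainder $R$.* Put $P'=P-gg^*/g_i$ and $Q'=Q-ff^*/f_j$. Condition on $g$ and $f$, which determine $H$. By rotation invariance, $P'$ and $Q'$ are then independent uniformly random projectors of rank $r-1$ on $\{e_i,g\}^\perp$ and $\{e_j,f\}^\perp$. Moreover,
$$RQ=(I-e_ig^*/g_i)HQ',\qquad PR=P'H(I-fe_j^*/f_j),\qquad PRQ=P'HQ'.$$

Since $D\in\mathcal T$, we have $\langle R,D\rangle=\langle RQ+PR-PRQ,D\rangle$. Each row and column of $D$ has norm at most $\sqrt n$, and $\|D\|_F\le n$. Using $|g_l|\le g_i$ and $|f_k|\le f_j$, we get
$$|\langle R,D\rangle|\le2\sqrt n\sum_l\|e_l^*HQ'\|+2\sqrt n\sum_k\|P'He_k\|+n\|P'HQ'\|_F .$$
Apply (F1) to the rows of $H$, the columns of $H$, and then the columns of $HQ'$. Each projection multiplies these lengths by at most $2\sqrt{r/n}$. Hence
$$|\langle R,D\rangle|\le4\sqrt r\Big(\sum_l\|e_l^*H\|+\sum_k\|He_k\|\Big)+4r\|H\|_F.\tag{5.19}$$

A heavy row has $s_l>r\ge\log n$, so (5.4) and the first inequality in (5.8) give $\|e_l^*H\|\le C|g_l|\sqrt{rs_l}/n$. Applying (5.8) again, with weights $\sqrt{s_l}$, gives
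$$\sqrt r\sum_l\|e_l^*H\|\le\frac{Cr^{3/2}}{n^2}\Big(\sum_{l\text{ heavy}}\sqrt{s_l}+\sqrt n\log^2n\Big)\le C\Psi+o(1).$$
The column sum obeys the same bound.

Finally, let $h$ be the total number of heavy rows and columns, so that $\Psi\ge r^2h/n^2$. By (5.8),
$$r\|H\|_F\le r\Big(\sum_{\substack{l\text{ heavy}\\l\ne i}}g_l^2\Big)^{1/2}\Big(\sum_{\substack{k\text{ heavy}\\k\ne j}}f_k^2\Big)^{1/2}\le\frac{Cr^2}{n^2}(h+\log^2n)\le C\Psi+o(1).$$
So (5.19) is at most $C\Psi+o(1)$. Adding the bounds for $G-H$ and $H-R$ proves (5.18), and (5.17) then gives (4.3). ∎

## 6 Conclusions

For generic singular subspaces with $\log n\ll r\ll n$, RAIIP allows only a vanishing fraction of the entries to be omitted, even if the pattern and its weights are chosen with knowledge of the matrix. Without reweighting, that fraction follows three laws, with transitions near the ranks $n^{2/5}$ and $n^{2/3}$. Deterministic design improves polynomially on uniform sampling precisely between these ranks. Since the same matrices can be completed from $O(nr\log n)$ entries, a theory of compressive deterministic sampling for them cannot rest on one-step entrywise contraction over the whole tangent space.

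Three points remain open: the factor $\sqrt{\log n}$ in the middle range, the effect of reweighting above rank $n^{2/5}$, and the value of $q^\star$ for generic matrices of rank $O(\log n)$.
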